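\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\renewenvironment{abstract}{\quotation}{\endquotation}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\Sob}{\mathcal H}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\qed}{\hfill$\square$\medskip}
\title{\bfseries A sharp regularity threshold for energy confinement in homogeneous populations of quadratic integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\bfseries\boldmath
For identical neurons with instantaneous synapses, the next-generation neural mass model conserves an energy-like quantity. The model presumes a Lorentzian voltage distribution, to which identical neurons do not relax. We ask how much of the conservation law survives when the Lorentzian is multiplied by a positive continuous shape factor. We consider an infinite population of tonically firing neurons with any nonzero coupling. If the shape has half a derivative in $L^2$, the energy and the firing rate stay bounded for all time. The exponent $1/2$ cannot be lowered. For every smaller Sobolev exponent we give an explicit, arbitrarily small ripple on the Lorentzian for which, from a suitable initial center and width, the population synchronizes without external stimulus. Its energy and peak firing rate then grow as a power of time that we determine exactly.
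\end{abstract}

\noindent
The neural mass model of Montbri\'o, Paz\'o and Roxin \cite{mpr} describes quadratic integrate-and-fire (QIF) neurons whose voltages have a Lorentzian distribution. Andrean and Pedersen \cite{ap} found that it becomes Hamiltonian when the heterogeneity vanishes. For tonically firing neurons the level curves of their energy are closed. The initial energy therefore limits the amplitude of all later population spikes, and the population cannot drift into synchrony.

There is a difficulty in carrying this conclusion over to the neurons themselves. Attraction to the Lorentzian family is caused by heterogeneity or noise, so it disappears in the very limit that makes the model Hamiltonian \cite{pcp}. Identical neurons instead remember the shape of their initial distribution, and move on three-dimensional invariant manifolds labeled by that shape \cite{ws,mms}. These reduced equations are known for QIF neurons \cite{pcp,laing}, and Laing \cite{laing} used reversibility to explain continuous families of solutions under instantaneous coupling. Neither fact decides whether the firing rate stays bounded. Global results on bounded rates and on blow-up are available for pulse-coupled populations with a monotone phase response \cite{ms,cdrz}, but the phase response of the QIF neuron is not monotone.

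Here we extend energy confinement from the Lorentzian to all positive continuous shapes in the Sobolev space $\Sob^{1/2}$, and we construct examples showing that it extends to no space $\Sob^s$ with $s<1/2$. To our knowledge, neither confinement for a general class of shapes nor its failure has been proved before. The question resembles the boundedness problem for periodically forced oscillators, where smooth forcing produces invariant curves \cite{dz} and rough forcing can accelerate \cite{zh}. Sharp thresholds were recently obtained for forced polynomial oscillators, with counterexamples built from resonant pulses \cite{sharp}. In our problem there is no external forcing: its role is played by the population's own initial distribution.

\section*{Counting spikes makes the population Hamiltonian for every shape}

Each neuron obeys
\begin{equation}\label{qif}
\dot v=v^2+\eta+JR(t)
\end{equation}
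and is reset from $+\infty$ to $-\infty$. The firing rate $R$ is the probability flux through $v=\infty$. We assume $\eta>0$ and rescale so that $\eta=1$. The coupling $J\neq0$ may have either sign and any size. If the voltage density is Lorentzian with center $V$ and half-width $\pi R$, the conserved energy of \cite{ap} is
\begin{equation}\label{H}
H(V,R)=\frac{V^2+1}{R}+\pi^2R-J\log R .
\end{equation}

We consider initial densities
\begin{equation}\label{init}
W(v,0)=\frac{\gamma/\pi}{(v-v_0)^2+\gamma^2}\,\rho(\xi),\qquad v=v_0+\gamma\cot(\xi/2),
\end{equation}
with $v_0\in\mathbb R$ and $\gamma>0$. The \emph{shape} $\rho$ is always a positive, continuous, $2\pi$-periodic function of mean one. This covers every positive continuous density for which $v^2W$ has the same finite positive limit at $\pm\infty$. The angle $\xi$ serves as a permanent label of the neuron, and labels have distribution $\rho\,d\xi/2\pi$. By a solution we mean a continuous function $R(t)$ that equals the flux of the density transported by \eqref{qif}.

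We use the M\"obius reduction of \cite{ws,mms}. The variable $\zeta=(v+i)/(v-i)$ satisfies
\begin{equation}\label{ric}
\dot\zeta=-2i\zeta+\tfrac i2JR\,(\zeta-1)^2 .
\end{equation}
Hence $\zeta=M_t(e^{i\xi})$, where $M_t$ is an automorphism of the unit disc. Uniformly distributed labels are mapped to a Lorentzian voltage density, which we call the \emph{carrier}. We denote its center by $\tilde V$ and its half-width by $\pi\tilde R$. The true density is the carrier multiplied by $\rho$, evaluated at the label. We define the energy of the population as $H(t)=H(\tilde V,\tilde R)$, which is the energy of \cite{ap} when $\rho\equiv1$.

The map $M_t$ is determined by $z=M_t^{-1}(0)$ and by the label $\xi(t)$ of the neuron that is firing, defined by $M_t(e^{i\xi(t)})=1$. Initially $\xi=0$, and $z$ runs through the whole disc as $(v_0,\gamma)$ varies. Put
\[
b=-\log|M_t'(e^{i\xi})|=\log\frac{|e^{i\xi}-z|^2}{1-|z|^2}.
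\]
Neurons cross $\zeta=1$ clockwise with speed 2, so
\begin{equation}\label{rate}
\dot\xi=2e^b,\qquad \tilde R=e^b/\pi,\qquad R=\rho(\xi)\tilde R .
\end{equation}

As in \cite{cdrz}, we take the spike count $n=\int_0^tR\,dt$ as the new time. By \eqref{rate},
\[
n=N(\xi):=\frac1{2\pi}\int_0^\xi\rho .
\]
Thus $\xi(n)$ is a \emph{known} function, with $\xi(n+1)=\xi(n)+2\pi$. Differentiating $M_t(z)=0$ and using \eqref{ric} gives $M_t'(z)\dot z=-iJR/2$, that is,
\begin{equation}\label{z}
\frac{dz}{dn}=-\frac{iJ}2(1-|z|^2)\frac{e^{i\xi}-z}{1-\bar ze^{i\xi}}
=\frac{iJ}2(1-|z|^2)^2\,\frac{\partial b}{\partial\bar z}.
\end{equation}
With $z=re^{ix}$ and $p=2/(1-r^2)$ this is the Hamiltonian system
\begin{equation}\label{ham}
\frac{dx}{dn}=J\frac{\partial b}{\partial p},\qquad
\frac{dp}{dn}=-J\frac{\partial b}{\partial x},\qquad
b=\log\frac p2+\log\big|1-re^{i(x-\xi(n))}\big|^2 ,
\end{equation}
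which has period one in $n$.

By \eqref{z}, the point $z$ has constant speed $|J|$ in the hyperbolic metric $2|dz|/(1-|z|^2)$. Solutions are therefore unique and exist for all $n$. Moreover, $dt=\frac12e^{-b}d\xi$ and $e^{-b}$ is the Poisson kernel. Harnack's inequality shows that a unit of $n$ lasts a time between $\pi e^{-|J|}$ and $\pi e^{|J|}$, so $n$ and $t$ are comparable at large times.

The point $M_t(0)$ has modulus $r$ and corresponds to $v=\tilde V-i\pi\tilde R$. This gives
\begin{equation}\label{Hp}
H=2\pi(p-1)-J\log\tilde R,\qquad \frac1{2p}\le\pi\tilde R\le2p .
\end{equation}
High energy thus means large $p$. It also means synchrony. Indeed, $|M_t(u)-M_t(0)|=(1-r^2)/|u-z|$ for $|u|=1$, so the order parameter $Z=\int M_t(e^{i\xi})\rho\,d\xi/2\pi$ satisfies $1-|Z|=O(p^{-1}\log p)$.

For $\rho\equiv1$ we have $\xi=2\pi n$, and $b$ depends on $x$ and $n$ only through $x-2\pi n$. Conservation of $H$ comes from this rotational symmetry, which a nonconstant shape breaks.

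\section*{Half a derivative confines the energy for all time}

We write $\rho\in\Sob^s$ if the Fourier coefficients of $\rho$ satisfy $\sum_k(1+|k|)^{2s}|\hat\rho(k)|^2<\infty$.

\begin{result}\label{r1}
Let $\eta=1$ and $J\ne0$, and let the shape $\rho$ be positive, continuous and in $\Sob^{1/2}$. Then, for every $v_0$ and $\gamma>0$, the quantities $H(t)$, $R(t)$ and $1/R(t)$ are bounded on $-\infty<t<\infty$.
\end{result}

Neither the coupling nor the departure from the Lorentzian has to be small. The proof, given in the Supplementary Material, constructs invariant curves of \eqref{ham} at arbitrarily high energy. They take over the confining role of the level curves of \eqref{H}.

The exponent can be anticipated as follows. When $p\approx L$ is large, the angle $x$ advances by about $J/L$ per population spike, so one turn takes of order $L$ spikes. Each spike samples $\rho$ on the scale $1/L$. For a shape with $s$ derivatives, this adds to the averaged motion of $p$ a change of order $L^{-s}$ in mean square. At a typical energy these changes partly cancel and sum to $L^{1/2-s}$ per turn. A change of $p$ of order one shifts the duration of the next turn by about one spike, which is enough to lose phase coherence. The borderline is therefore $s=1/2$. To include the borderline itself, we obtain the cancellation from the Carleson--Hunt theorem.

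\section*{An arbitrarily small ripple can synchronize the population}

Let $u=(v-v_0)/\gamma=\cot(\xi/2)$ be the standardized voltage. For $a>0$ and $0<\varepsilon<1$, consider
\begin{equation}\label{ripple}
\rho=c_0\left[1+\varepsilon\,\frac{\cos(u+a\arctan u)}{(1+u^2)^{a/2}}\right],
\qquad c_0=\frac1{1+\varepsilon2^{-a}e^{-1}} .
\end{equation}
This shape is positive and continuous, and $|\rho-1|\le2\varepsilon$. The voltage density \eqref{init} is real-analytic. It is a Lorentzian with a ripple that fades in the tails.

\begin{result}\label{r2}
Let $\eta=1$, $J\neq0$, $0<a<1/2$ and $0<\varepsilon<1$. The shape \eqref{ripple} lies in $\Sob^s$ for all $s<\frac14+\frac a2$. There are $v_0$ and $\gamma>0$ for which the population synchronizes, $|Z(t)|\to1$, with
\begin{equation}\label{growth}
H(t)\asymp\max_{0\le t'\le t}R(t')\asymp t^{4/(7+2a)}\qquad(t\to\infty).
\end{equation}
\end{result}

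Here $\asymp$ means that the ratio stays between two positive constants. Taking $a$ close to $1/2$ shows that Result~\ref{r1} fails in every $\Sob^s$ with $s<1/2$, for every nonzero coupling. For these shapes no modified energy can restore confinement: a function that tends to infinity with $p$ cannot stay bounded along all solutions. For $a>1/2$, on the other hand, \eqref{ripple} lies in $\Sob^{1/2}$ by \eqref{fejer} below, and all solutions are bounded. The threshold is thus crossed within this single family.

The mechanism is a resonance. As a function of the label, the ripple oscillates ever faster near $\xi=0$. At every high energy, some part of it has a wavelength equal to the advance of $x$ per spike, and the population receives a kick there. In the Supplementary Material we define a variable $h\asymp p$ and prove that, from one turn of $x$ to the next,
\begin{equation}\label{map}
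h_{j+1}=h_j+h_j^{\mu}\big[\Psi(n_j,h_j)+o(1)\big],\qquad
n_{j+1}=n_j+\Theta h_{j+1}+O(\log^2h_j).
\end{equation}
Here $\mu=\frac14-\frac a2$, $\Theta>0$, and
\begin{equation}\label{Psi}
\Psi(n,h)=c_1\sum_{\nu\ge1}\nu^{-3/4-a/2}e^{-2\pi\nu/|J|}\cos\!\big(c_2\sqrt{\nu h}+\phi_a\big)\sin2\pi\nu n,
\end{equation}
with $\phi_a=(2a+1)\pi/4$ and constants $c_1,c_2>0$. For $a<1/2$ the kicks grow with the energy. A small adjustment of one kick then sets the phase of the next one at will, and we can select a solution that gains energy on every turn.

\section*{Conclusions}

For identical, tonically firing QIF neurons, the Hamiltonian structure found in \cite{ap} extends to every positive continuous shape, at the price of a periodic dependence on the spike count. Confinement of the energy is more delicate. On the Sobolev scale it holds for all such shapes in $\Sob^s$ exactly when $s\ge1/2$. In particular, a voltage density can be analytic and within an arbitrarily small relative error of a Lorentzian, and still have entirely different long-time behavior.

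The synchronizing solutions that we construct start at high energy and are selected by a nested-interval argument. We do not claim that they have positive measure. The value $a=1/2$ in \eqref{ripple}, which lies just outside $\Sob^{1/2}$, is not decided by our results. We have also not treated excitable neurons ($\eta\le0$), heterogeneous populations or finite networks.

\newpage
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{equation}{0}

\begin{center}
\section*{Supplementary Material}
\end{center}

Throughout, $L$ is a large real number and $o(\cdot)$ refers to $L\to\infty$. The positive constants $C,c$ depend only on $\rho$ and $J$ and may change from line to line. Complex domains are shrunk by a fixed factor whenever Cauchy's estimate is used.

\subsection*{Averaging calculation near synchrony}

Write $b=\log(p/2)+w(x-\xi(n),p)$, where
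\begin{equation}\label{w}
w(u,p)=\log(1-re^{iu})+\log(1-re^{-iu})=-\sum_{k\ne0}\frac{r^{|k|}}{|k|}e^{iku},\qquad r=\sqrt{1-2/p}.
\end{equation}
Define
\[
U(x,p)=\int_0^1w(x-\xi(n),p)\,dn,\qquad B(x,p)=\log p+U(x,p).
\]
Up to normalization, $B$ is the function of Watanabe and Strogatz \cite{ws}; its hyperbolic geometry is described in \cite{cem}.

We work on $\Omega_L=\{|\im x|<c/L,\ |p-L|<cL\}$, a domain of fixed width in the variables $(Lx,p/L)$. In Cauchy's estimate an $x$-derivative therefore costs a factor $CL$, and a $p$-derivative a factor $C/L$. Since $L$ is arbitrary, the estimates below also hold on a complex neighborhood of the same kind around any range $L/C\le p\le CL$. Put
\[
d(u)=L^{-1}+\operatorname{dist}(\re u,2\pi\mathbb Z),\qquad \kappa(u)=1+L^{-1}d(u)^{-2}.
\]
Then $\kappa\le2L$ and $\int_0^{2\pi}\kappa\le C$. On $\Omega_L$ we have $|re^{\pm iu}|\le e^{-1/(2L)}$ and $|1-re^{\pm iu}|\ge d(u)/C$. Also
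\[
w_p=\frac{r_p}r\left[1-\frac{1-r^2}{(1-re^{iu})(1-re^{-iu})}\right],\qquad r_p=O(L^{-2}).
\]
It follows that
\begin{equation}\label{wb}
|w|\le C(1+|\log d|),\qquad|\partial_u^jw|\le Cd^{-j}\quad(j=1,2,3),\qquad|w_p|\le CL^{-2}\kappa .
\end{equation}

For $j=1,2$ let $\beta_j(n)=\sum_{\nu\ne0}(2\pi i\nu)^{-j}e^{2\pi i\nu n}$. The function $\beta_1$ is a bounded sawtooth, and $\beta_2$ is Lipschitz. Set
\[
\chi_j(x,p,n)=\int_0^1\beta_j(n-s)\,w(x-\xi(s),p)\,ds .
\]
Then $\partial_n\chi_1=w(x-\xi(n),p)-U$ and $\partial_n\chi_2=\chi_1$. Since $ds=\rho\,d\xi/2\pi$ and $\rho$ is bounded, \eqref{wb} gives
\begin{equation}\label{Ub}
|U|\le C,\quad|U_x|+|\partial_x\chi_j|\le C\log L,\quad|U_p|+|\partial_p\chi_j|\le CL^{-2},\quad|\partial_x^2\chi_2|\le CL .
\end{equation}

\begin{lemma}\label{avg}
For any shape and for large $p$ there is a canonical change of variables $(x,p)\mapsto(X,P)$, periodic in $n$ and independent of $L$, with $X-x=O(L^{-2}\log L)$ and $P-p=O(\log L)$ on $\Omega_L$. It turns the Hamiltonian into $JB(X,P)+E$. The remainder $E=E_0+E_1$ is holomorphic on $\Omega_L$, and
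\begin{equation}\label{E}
E_0=\frac{J^3}{P^2}\,\partial_X^2\chi_2(X,P,n),\qquad|E_1|\le CL^{-2}\log^2L\;\kappa(X-\xi(n)).
\end{equation}
\end{lemma}

\noindent\emph{Proof.} Let $\chi=\chi_1-(J/P)\partial_x\chi_2$, evaluated at $(x,P,n)$. The generating function $xP-J\chi$ gives $p=P-J\chi_x$ and $X=x-J\chi_P$. By \eqref{Ub} and Cauchy's estimate, $\chi_x=O(\log L)$ and $\chi_P=O(L^{-2}\log L)$. In the variables $(Lx,p/L)$ these corrections are $O(L^{-1}\log L)$, so they define a holomorphic change of variables close to the identity.

The new Hamiltonian is $J(b-\chi_n)$. We have
\begin{align*}
\chi_n&=w(x-\xi,P)-U(x,P)-(J/P)\,\partial_x\chi_1,\\
\log p&=\log P-(J/P)\,\partial_x\chi_1+(J/P)^2\,\partial_x^2\chi_2+O(L^{-2}\log^2L),\\
w(x-\xi,p)&=w(x-\xi,P)+O(L^{-2}\log L\;\kappa).
\end{align*}
The terms in $\partial_x\chi_1$ and in $w(x-\xi,P)$ cancel. Replacing $x$ by $X$ in the remaining terms costs $O(L^{-2}\log^2L)$. We drop the constant $-J\log2$. \qed

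\subsection*{The remainder is small in mean square}

We pass to action-angle variables of $B$, and write $h=e^B=Pe^{U(X,P)}$. Fix $L$. Let $A(X)=e^{-U(X,L)}$, and let $\bar A$ be its mean over real $X$. By \eqref{Ub}, $|A|$ is bounded above and below, and $\arg A=O(L^{-1}\log L)$ for $|\im X|<c/L$. Moreover $U(X,P)=U(X,L)+O(1/L)$ when $P$ is comparable to $L$.

For $|h-L/\bar A|<cL$, the map $P\mapsto he^{-U(X,P)}$ is a contraction of a disc of radius $C$ about $hA(X)$. The level curves of $h$ are therefore $P=hA(X)+O(1)$, and their action is $I=\frac1{2\pi}\int_0^{2\pi}P\,dX=h\bar A+O(1)$. In terms of $I$, with $|I-L|<cL$, they read
\[
P=\Pi(X,I)=IA(X)/\bar A+O(1).
\]
The conjugate angle is $\varphi=\int_0^X\Pi_I\,dX$. By Cauchy's estimate, $\varphi_X=A/\bar A+O(1/L)$ and $\varphi_I=O(L^{-2})$. In particular $\re\varphi_X\ge c$, so $X\mapsto\varphi$ can be inverted on a strip of width $c/L$.

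Introduce the canonical variables $q=L\varphi$ and $y=I/L$, so that $q$ has period $2\pi L$. The map $(q,y)\mapsto(LX,P/L)$ is holomorphic with bounded derivatives on $|\im q|<c$, $|y-1|<c$, and $\re\partial_q(LX)$ is bounded below. The Hamiltonian becomes $K(y)+E(q,y,n)$, where
\begin{equation}\label{om}
\omega(y):=K'(y)=J/y+O(1/L).
\end{equation}
Let $Q_j=\{|\re q-j|<1,\ |\im q|<c,\ |y-1|<c\}$, and define
\[
\sigma^2=\sum_{0\le j\le2\pi L}\Big(\int_0^1\sup_{Q_j}|E|\,dn\Big)^2 .
\]

\begin{lemma}\label{small}
If $\rho\in\Sob^{1/2}$, then $\sigma=o(1/L)$.
\end{lemma}

\noindent\emph{Proof.} On $Q_j$ the variable $X$ varies by $O(1/L)$, so $\int_0^1\sup_{Q_j}\kappa\,dn\le C$. Hence $E_1$ contributes $O(L^{-3/2}\log^2L)$ to $\sigma$.

Let $F_n(\xi)=\beta_2(n-N(\xi))\rho(\xi)$. Multiplication by a Lipschitz function is bounded on $L^2$ and on $\Sob^1$, hence on $\Sob^{1/2}$. Thus $F_n$ is bounded in $\Sob^{1/2}$, uniformly in $n$. By \eqref{w},
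\[
\partial_X^2\chi_2=\sum_k|k|r^{|k|}\hat F_n(k)e^{ikX}.
\]
By Parseval's identity, its mean square along any horizontal line of the domain is at most $L\tau_L(n)^2$, where
\[
\tau_L(n)^2=\sum_k\frac{|k|}Le^{-c|k|/L}\;|k|\,|\hat F_n(k)|^2 .
\]
The function $\tau_L$ is uniformly bounded, and it tends to zero for each $n$ by dominated convergence.

In the variables $(LX,P/L)$, small fixed neighborhoods of the images of the $Q_j$ have bounded overlap. They lie in a strip of fixed width and length $O(L)$. The mean value inequality for holomorphic functions gives
\[
\sum_j\sup_{Q_j}|E_0|^2\le CL\cdot L^{-4}\cdot L\tau_L(n)^2 .
\]
By Minkowski's inequality, $E_0$ contributes at most $CL^{-1}\int_0^1\tau_L\,dn=o(1/L)$. \qed

\subsection*{Invariant curves and the proof of Result~\ref{r1}}

We use two classical theorems.

\emph{Carleson--Hunt} \cite{ch}. For $f\in L^2(0,\infty)$, the function $\mathcal Cf(\theta)=\sup_{T>0}|\int_0^Tf(q)e^{i\theta q}dq|$ satisfies $\|\mathcal Cf\|_{L^2(\mathbb R)}\le C\|f\|_{L^2}$.

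\emph{Moser} \cite{moser}. Consider a smooth map defined on an annulus $\mathbb R/\mathbb Z\times[-c,c]$, under which every nearly horizontal closed graph meets its image. Suppose that it is sufficiently close, in $C^k$ for a fixed large $k$, to a twist $(\alpha,\lambda)\mapsto(\alpha+\alpha_0+\lambda,\lambda)$ with $|\alpha_0|\le1$. Then it has an invariant closed graph in the annulus.

\begin{lemma}\label{kam}
If $\sigma=o(1/L)$, then for large $L$ the period map of $K+E$ has an invariant closed curve that lies in $|y-1|<c$ and winds once around the cylinder.
\end{lemma}

\noindent\emph{Proof.} Changing the signs of $q$ and of the Hamiltonian if necessary, we assume $\omega>0$ for real $y$. We regard the period map $\Phi$ as a map of the strip that covers the cylinder.

\emph{Step 1: one period.} In unit time an orbit meets a bounded number of boxes $Q_j$. It therefore stays within $O(\sigma)$ of the unperturbed orbit, and
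\begin{equation}\label{Phi}
\Phi(q,y)=\big(q+\omega(y)+O(\sigma),\ y-\Gamma_q(q,y)+O(\sigma^2)\big),
\end{equation}
where $\Gamma(q,y)=\int_0^1E(q+n\omega(y),y,n)\,dn$. The function $\Gamma$ and each of its derivatives are $O(\sigma)$. Applying Cauchy's estimate box by box, we also get
\begin{equation}\label{L2}
\int_0^{2\pi L}|\Gamma_{qqq}(s+q,y)|^2dq\le C\sigma^2
\end{equation}
for every complex $(s,y)$ in the domain.

\emph{Step 2: a level with cancellation.} Let $\Sigma=\{|\re s|<20|J|+1,\ |\im s|<c\}$. For real $y$ with $|y-1|<c$, put
\[
S_m(s,y)=\sum_{j=0}^{m-1}\Gamma_q(s+j\omega(y),y),\qquad
S^*(y)=\sup\{|S_m(s,y)|:\ s\in\Sigma,\ m\omega(y)\le2\pi L\}.
\]
Apply the Euler--Maclaurin formula
\[
\sum_{j=0}^{m-1}g(j)=\int_0^mg+\frac{g(0)-g(m)}2+\frac{g'(m)-g'(0)}{12}+\int_0^m\beta_2\,g''
\]
to $g(\tau)=\Gamma_q(s+\tau\omega,y)$. The first integral is a difference of two values of $\Gamma/\omega$, so all terms except the last are $O(\sigma)$. Expanding $\beta_2$ gives
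\[
|S_m(s,y)|\le C\sigma+C\sum_{\nu\ne0}\nu^{-2}\Big|\int_0^{m\omega(y)}\Gamma_{qqq}(s+q,y)\,e^{2\pi i\nu q/\omega(y)}dq\Big| .
\]
We express $\Gamma_{qqq}(s+q,y)$ by Cauchy's formula in $(s,y)$, using fixed contours around $\Sigma$ and around the $y$-interval. Writing $f_{s',y'}(q)=\Gamma_{qqq}(s'+q,y')\mathbf 1_{[0,2\pi L]}(q)$, we obtain
\[
S^*(y)\le C\sigma+C\sum_{\nu\ne0}\nu^{-2}\oint\!\!\oint\mathcal Cf_{s',y'}\big(2\pi\nu/\omega(y)\big)\,|ds'|\,|dy'| .
\]
By \eqref{om}, the derivative of $y\mapsto2\pi\nu/\omega(y)$ is bounded away from zero, uniformly in $\nu$. Minkowski's inequality, the Carleson--Hunt theorem and \eqref{L2} now give $\|S^*\|_{L^2(dy)}\le C\sigma$. We fix a real $y_0$ with
\begin{equation}\label{good}
S^*(y_0)\le C\sigma .
\end{equation}

\emph{Step 3: one turn.} Let $\omega_0=\omega(y_0)$, $\omega_1=\omega'(y_0)$ and $m_*=\lfloor2\pi L/\omega_0\rfloor$. Write the iterates of a complex initial point as $(s_j+j\omega_0,\ y_0+u_j)$. Take $s_0$ in a small fixed neighborhood of $[-10\omega_0,10\omega_0]$, and take $|u_0|\le c'/L$ with $c'$ a small constant. As long as $s_j$ stays a fixed distance inside $\Sigma$ and $|u_j|\le2c'/L$, \eqref{Phi} gives
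\begin{align*}
s_{j+1}-s_j&=\omega_1u_j+O(\sigma+L^{-2}),\\
u_{j+1}-u_j&=-\Gamma_q(s_j+j\omega_0,y_0)+O(\sigma/L).
\end{align*}
Summation by parts yields, for $m\le m_*$,
\[
\sum_{j<m}\Gamma_q(s_j+j\omega_0,y_0)=S_m(s_{m-1},y_0)-\sum_{j=1}^{m-1}\big[S_j(s_j,y_0)-S_j(s_{j-1},y_0)\big].
\]
This is $O(\sigma)$, because $|\partial_sS_j|\le C\sigma$ by \eqref{good} and $\sum|s_j-s_{j-1}|\le C$. Hence
\begin{equation}\label{turn}
u_m=u_0+o(1/L),\qquad s_m=s_0+m\omega_1u_0+o(1).
\end{equation}
For small $c'$ these estimates keep the orbit in the assumed region. By induction they hold for all $m\le m_*$.

\emph{Step 4: the return map.} We glue a fundamental domain, as in the renormalization of commuting pairs of maps \cite{mackay}. Let $T(q,y)=(q-2\pi L,y)$ and $\mathcal R=T\Phi^{m_*}$. The map $\mathcal R$ commutes with $\Phi$. Use the coordinates $\alpha=q/\omega_0$ and $\lambda=m_*\omega_1(y-y_0)/\omega_0$. By \eqref{turn},
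\[
\Phi=(\alpha+1,\lambda)+o(1),\qquad\mathcal R=(\alpha+\alpha_0+\lambda,\lambda)+o(1),
\]
where $\alpha_0=m_*-2\pi L/\omega_0\in(-1,0]$. This holds on a fixed complex neighborhood of $[-10,10]\times[-c,c]$, and hence in every $C^k$ norm on that rectangle.

Choose a smooth function $\vartheta$ equal to 0 near $\alpha=0$ and to 1 near $\alpha=1$. For $0\le\alpha\le1$ define
\[
\Xi(\alpha,\lambda)=(1-\vartheta(\alpha))\,(\alpha,\lambda)+\vartheta(\alpha)\,\Phi(\alpha-1,\lambda),
\]
and extend $\Xi$ to $|\alpha|\le8$ by the rule $\Xi(\alpha+1,\lambda)=\Phi(\Xi(\alpha,\lambda))$. Then $\Xi$ is smooth and tends to the identity in $C^k$. The map $\tilde{\mathcal R}=\Xi^{-1}\mathcal R\,\Xi$ commutes with the unit shift in $\alpha$. It thus defines an annulus map that is $o(1)$-close in $C^k$ to a twist.

We check the intersection property. Since $\Phi$ comes from a Hamiltonian that is periodic in $q$, we have $\Phi^*(y\,dq)-y\,dq=dF$ with $F\circ T=F$. For an arc $\ell$ from a point $o$ to $\Phi(o)$, put $\mathcal A(\ell)=\int_\ell y\,dq-F(o)$. Then $\mathcal A(\Phi\ell)=\mathcal A(T\ell)=\mathcal A(\ell)$, so $\mathcal R$ preserves $\mathcal A$. A closed graph in the annulus lifts through $\Xi$ to such an arc, and $\mathcal A$ does not depend on the base point chosen on the graph. By Stokes' theorem, the values of $\mathcal A$ for two disjoint graphs differ by the nonzero area between their lifts. A graph must therefore meet its image, and Moser's theorem gives an invariant graph $\lambda=\lambda(\alpha)$ of $\tilde{\mathcal R}$.

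\emph{Step 5: closing the curve.} Put $\ell(\alpha)=\Xi(\alpha,\lambda(\alpha))$. By \eqref{turn} we may extend $\ell$ to $[-4,m_*+4]$ through $\ell(\alpha+1)=\Phi\ell(\alpha)$. Invariance of the graph means that
\[
T\ell(\alpha+m_*)=\ell(\psi(\alpha))\qquad\text{whenever }|\alpha|\le4\text{ and }|\psi(\alpha)|\le4 .
\]
Here $\psi$ is an increasing homeomorphism that commutes with the unit shift and satisfies $|\psi(\alpha)-\alpha|<2$. Let $\alpha_*=m_*+\psi^{-1}(0)$. Then $T\ell(\alpha_*)=\ell(0)$ and $T\ell([\alpha_*,\alpha_*+1])=\ell([0,1])$. Hence $\ell([0,\alpha_*])$ projects to a closed curve winding once around the cylinder. Its image $\ell([1,\alpha_*+1])$ has the same projection. \qed

\noindent\emph{Proof of Result~\ref{r1}.} The period map of \eqref{z} is a homeomorphism of the open disc. By Lemmas~\ref{avg}--\ref{kam}, for every large $L$ it has an invariant closed curve in $L/C\le p\le CL$ that winds once around the origin. The period map permutes those components of the complement of this curve that are relatively compact in the disc. Their union contains $\{p<L/C\}$ and is contained in $\{p\le CL\}$.

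Given a solution, choose $L>Cp(0)$. Then $p(n)\le CL$ at all integers $n$. Since $z$ has bounded hyperbolic speed, $p$ is bounded for all real $n$. The bounds on $H$, $R$ and $1/R$ follow from \eqref{rate} and \eqref{Hp}. \qed

\subsection*{Estimates for the rippled shape}

The shape \eqref{ripple} equals $c_0[1+\varepsilon\re G(e^{i\xi})]$, where
\[
G(z)=\Big(\frac{1-z}2\Big)^a\exp\Big(-\frac{1+z}{1-z}\Big)=\sum_{k\ge0}g_kz^k .
\]
Indeed, $G(e^{i\xi})=(1+iu)^{-a}e^{-iu}$ for $u=\cot(\xi/2)$. The generating function of the Laguerre polynomials gives $g_k=2^{-a}e^{-1}\mathcal L_k^{(-a-1)}(2)$. Fej\'er's formula \cite{szego} states that, for any real $\alpha$ and fixed $x>0$,
\[
\mathcal L_k^{(\alpha)}(x)=\pi^{-1/2}e^{x/2}x^{-\alpha/2-1/4}k^{\alpha/2-1/4}\cos\Big(2\sqrt{kx}-\frac{\alpha\pi}2-\frac\pi4\Big)+O(k^{\alpha/2-3/4}).
\]
Hence, with a constant $c_a>0$,
\begin{equation}\label{fejer}
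g_k=c_ak^{-3/4-a/2}\big[\cos(\sqrt{8k}+\phi_a)+O(k^{-1/2})\big].
\end{equation}
This proves that $\rho\in\Sob^s$ for $s<\frac14+\frac a2$, for every $a>0$. From now on, $0<a<1/2$.

By \eqref{w}, $U$ is even in $X$, and
\begin{equation}\label{U3}
U_X=c_0\varepsilon\im G(re^{iX}),\qquad U_{XXX}=-c_0\varepsilon\sum_{k\ge1}k^2g_kr^k\sin kX .
\end{equation}
By \eqref{Ub}, $U=U_\infty(X)+O(1/P)$, where $U_\infty'=c_0\varepsilon\im G(e^{iX})$. For $0<X\le\pi$,
\[
\int_0^XG(e^{i\xi})\,d\xi=\int_{\cot(X/2)}^\infty\frac{2e^{-iu}\,du}{(1+iu)^a(1+u^2)} .
\]
One integration by parts shows that
\begin{equation}\label{flat}
U_\infty(X)-U_\infty(0)=O(X^2).
\end{equation}

At $z=re^{iX}$ with $|X|\le\pi$ we have $|1-z|\ge c|X|$ and, for $j\le3$,
\[
|G^{(j)}(z)|\le C|1-z|^{a-2j}\exp\Big(-\frac2{P|1-z|^2}\Big).
\]
For real $P\asymp L$ this gives
\begin{equation}\label{D}
|U_{XXX}|+L\,|\partial_PU_{XXX}|\le CD(X),\qquad D(X)=(|X|+L^{-1/2})^{a-4}.
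\end{equation}
The moments of $D$ over $[-\pi,\pi]$ satisfy
\begin{equation}\label{mom}
\int|X|^jD\,dX\le CL^{(3-a-j)/2}\quad(j=0,1,2),\qquad\int|X|^3D\,dX\le C .
\end{equation}

\subsection*{The resonant kick and the proof of Result~\ref{r2}}

Consider a real orbit with $P\asymp L$, and recall that $h=e^B$. By Lemma~\ref{avg},
\[
\frac{dX}{dn}=\frac JP+O(L^{-2}\log^2L),\qquad\frac{dB}{dn}=B_XE_P-B_PE_X .
\]
Since $\beta_2(n-N(\xi))$ is Lipschitz in $\xi$, \eqref{wb} gives $\partial_X^3\chi_2=\beta_2(n-N(X))\,U_{XXX}+O(L)$. Combining this with \eqref{Ub}, \eqref{E} and Cauchy's estimate, we find
\[
\frac{dh}{dn}=-\frac{J^3h}{P^3}\,\beta_2(n-N(X))\,U_{XXX}+O\big(L^{-1}\log^2L\;\kappa(X-\xi(n))\big).
\]
In a unit of time $X$ moves by $O(1/L)$, so the integral of $\kappa$ over that time is bounded. Over a turn, which lasts $O(L)$, the error term thus integrates to $O(\log^2L)$.

The angle $X$ is monotone, and we use it as the independent variable. If $J<0$ we replace $X$ by $-X$. As $U$ is even, this affects the formulas below only by turning $N(X)$ into $N(-X)$, and we shall use only that $N(X)=O(|X|)$. By \eqref{D} and \eqref{mom}, the error in $dX/dn$ contributes $O(1)$ to the change of $h$. For $-\pi\le X_1\le X_2\le\pi$ we obtain
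\begin{align}
h(X_2)-h(X_1)&=-J^2\int_{X_1}^{X_2}\frac h{P^2}\,\beta_2(n-N(X))\,U_{XXX}(X,P)\,dX+O(\log^2L),\label{hX}\\
\frac{dn}{dX}&=\frac{h\,e^{-U_\infty(X)}}{|J|}+O(\log^2L).\label{nX}
\end{align}
The right side of \eqref{hX} is $O(L^{1/2})$. An orbit that enters a turn with $h=L$ therefore keeps $h/L=1+o(1)$ and completes the turn.

\begin{lemma}\label{kick}
Let $h_j$ be the value of $h$ at $X=(2j-1)\pi$, and let $n_j$ be the time at which $X=2\pi j$. Then \eqref{map} and \eqref{Psi} hold as $h_j\to\infty$, uniformly over orbits, with $\Theta=|J|^{-1}\int_0^{2\pi}e^{-U_\infty}dX$. There is $c_*>0$ such that, for every $h>0$, the range of $\Psi(\cdot,h)$ contains $[0,4c_*]$.
\end{lemma}

\noindent\emph{Proof.} It suffices to take $j=0$. Put $L=h_0$, $P_0=Le^{-U_\infty(0)}$ and
\[
\Lambda=\max_{|X|\le\pi}|h(X)-L|+\log^2L .
\]
By \eqref{flat} and \eqref{nX},
\[
|P-P_0|\le C(\Lambda+LX^2),\qquad\Big|n-N(X)-n_0-\frac{P_0X}{|J|}\Big|\le C(\Lambda|X|+L|X|^3).
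\]
In \eqref{hX} we replace $(h,P)$ by $(L,P_0)$, and the argument of $\beta_2$ by $n_0+P_0X/|J|$. By \eqref{D} and \eqref{mom}, the cost is at most
\[
\frac C{L^2}\int(\Lambda+LX^2)D\,dX+\frac CL\int(\Lambda|X|+L|X|^3)D\,dX\le C(L^{-a/2}\Lambda+1).
\]
Next we expand $\beta_2(\tau)=-\sum_{\nu\ge1}\cos(2\pi\nu\tau)/(2\pi^2\nu^2)$ and replace each frequency $2\pi\nu P_0/|J|$ by the nearest integer $k_\nu$. This costs $CL^{-1}\int|X|D\,dX=O(1)$. Using \eqref{U3}, with $r_0=r(P_0)$ and a constant $c_3>0$, we arrive at
\begin{align}
h(Y)-L&=\mathcal M(Y)+O(L^{-a/2}\Lambda+\log^2L),\label{mel}\\
\mathcal M(Y)&=-\frac{c_3}L\sum_{\nu,k\ge1}\frac{k^2g_kr_0^k}{\nu^2}\int_{-\pi}^Y\cos(2\pi\nu n_0+k_\nu X)\sin kX\,dX .\nonumber
\end{align}

The last integral is $O(1/(1+|k-k_\nu|))$. By \eqref{fejer}, $k^2|g_k|r_0^k\le CL^{1+\mu}e^{-ck/L}$. Hence $|\mathcal M(Y)|\le CL^\mu\log L$. Since $a>0$, the term $L^{-a/2}\Lambda$ in \eqref{mel} can be absorbed, and
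\begin{equation}\label{Lam}
\Lambda\le CL^\mu\log L .
\end{equation}
The error in \eqref{mel} is therefore $o(L^\mu)$. At $Y=\pi$ only the terms with $k=k_\nu$ survive:
\[
\mathcal M(\pi)=\frac{\pi c_3}L\sum_{\nu\ge1}\nu^{-2}k_\nu^2\,g_{k_\nu}r_0^{k_\nu}\sin2\pi\nu n_0 .
\]
For fixed $\nu$ we have $r_0^{k_\nu}\to e^{-2\pi\nu/|J|}$ and $\sqrt{8k_\nu}=c_2\sqrt{\nu L}+o(1)$, where $c_2^2=16\pi e^{-U_\infty(0)}/|J|$. The terms are bounded by $CL^\mu e^{-c\nu}$. Inserting \eqref{fejer} gives the first equation of \eqref{map}, with $\Psi$ as in \eqref{Psi}.

For the second equation we integrate \eqref{nX} over $[0,2\pi]$. On $[L^{-1/3},2\pi-L^{-1/3}]$, \eqref{hX} and \eqref{D}, applied to the two adjacent turns, give $h=h_1+O(\log^2L)$. On the two remaining intervals, \eqref{Lam} gives $h=h_1+O(L^\mu\log L)$. This deviation contributes $o(1)$ to the integral, because $\mu<1/3$.

Finally, let $\theta=c_2\sqrt h$. The harmonics $\nu=1$ and $\nu=4$ of $\Psi$ carry the factors $\cos(\theta+\phi_a)$ and $\cos(2\theta+\phi_a)$. If both vanished, then $\phi_a=2(\theta+\phi_a)-(2\theta+\phi_a)$ would equal $\pi/2$ modulo $\pi$. This is impossible, since $\pi/4<\phi_a<\pi/2$. By periodicity in $\theta$, the larger of the two factors in absolute value is bounded away from zero, and so is $\max_n|\Psi|$. Since $\Psi$ is continuous and odd in $n$, the last claim follows. \qed

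\noindent\emph{Proof of Result~\ref{r2}.} We use nested intervals, in the spirit of the construction of oscillatory motions in celestial mechanics \cite{srm}. Fix a large $h_0$, and start orbits from $X=-\pi$, $h=h_0$ at a variable time $s$. Since $X$ has nonzero velocity, $h_j$ and $n_j$ depend continuously on $s$ as long as the preceding values of $h$ are large. We use repeatedly an elementary fact: if the range of a continuous function on an interval contains a compact interval, then some compact subinterval is mapped exactly onto it.

We construct nested compact intervals $\mathcal I_j$ of starting times with two properties:
\begin{itemize}
\item[(i)] $n_j(\mathcal I_j)$ is an interval of length one;
\item[(ii)] $L_j:=\min_{\mathcal I_j}h_j\ge h_0$, and $h_j\le L_j+C_*\log^2L_j$ on $\mathcal I_j$.
\end{itemize}
The constant $C_*$ is fixed below. An interval $\mathcal I_0$ exists because $n_0(s+1)=n_0(s)+1$.

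Given $\mathcal I_j$, write $L=L_j$. A change of $O(\log^2L)$ in $h$ changes $\Psi$ by $o(1)$. Hence, by (ii) and Lemma~\ref{kick},
\[
(h_{j+1}-L)/L^\mu=\Psi(n_j,L)+o(1)\qquad\text{on }\mathcal I_j .
\]
By (i), the range of the left side contains $[c_*,3c_*]$. Choose a subinterval that is mapped exactly onto $[c_*,3c_*]$. By the second equation of \eqref{map}, $n_{j+1}$ varies on it by at least $2\Theta c_*L^\mu-O(\log^2L)>1$. Choose within it an interval $\mathcal I_{j+1}$ that $n_{j+1}$ maps exactly onto an interval of length one.

On $\mathcal I_{j+1}$ both $n_j$ and $n_{j+1}$ vary by at most one. The same equation then shows that $\Theta h_{j+1}$ varies by at most $2+C\log^2L$, with $C$ independent of $j$ and of $C_*$. This gives (ii), provided that we first fix $C_*$ large enough and then $h_0$.

Take $s\in\bigcap_j\mathcal I_j$. Along this orbit, $h_{j+1}-h_j\asymp h_j^\mu$ and $n_{j+1}-n_j\asymp h_j$. Therefore
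\[
h_{j+1}^{2-\mu}-h_j^{2-\mu}\asymp h_j\asymp n_{j+1}-n_j ,
\]
and summation gives $h_j\asymp n_j^{1/(2-\mu)}=n_j^{4/(7+2a)}$ for large $j$. Throughout the $j$-th turn we have $p\asymp h_j$. Since $n\asymp t$, it follows that $p\asymp t^{4/(7+2a)}$.

The corresponding solution of \eqref{z} exists for all $n$, and its value at $n=0$ determines $(v_0,\gamma)$. Equation \eqref{Hp} and the estimate following it give the growth of $H$, the upper bound on $R$, and $|Z|\to1$. At large $p$ the angle $x$ moves slowly, so $x-\xi$ passes through $\pi$ modulo $2\pi$ in every $n$-interval of length two. At that moment $R\ge p\,\min\rho/(2\pi)$, by \eqref{rate} and \eqref{ham}. This proves \eqref{growth}. \qed

\end{document}
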